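# Winner-Take-All Representations with Optimal Approximation Rates on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expand-and-sparsify representation multiplies a vector in $\mathbb R^d$ by a random matrix with $m$ rows and records which $k$ outputs are largest. With one winner, this representation is known not to adapt to low-dimensional data. For general $k$, the standard error bound does not tend to zero when $k/m$ is fixed. We determine the dependence on $k$. On every closed smooth submanifold of the sphere of dimension $p\le d-2$, the best linear readout approximates Lipschitz functions with $L^2$ error $k^{-1/p}(k/m)^{1/(d-1)}$, up to logarithmic factors, for all $k$ up to a constant fraction of $m$. Winner-take-all therefore attains the intrinsic rate $m^{-1/p+o(1)}$ exactly when $k=m^{1-o(1)}$. At every fixed ratio $k/m<1/2$, we also obtain this rate for Gaussian matrices and, for $p\ge2$, for sparse binary matrices acting on randomly embedded inputs.

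## 1 Introduction

Several sensory systems encode a stimulus by projecting it onto a large population of neurons and letting only the most strongly driven ones fire. In the olfactory circuit of the fly, about 50 inputs are expanded to about 2,000 cells, of which about 5% stay active [6]. This expand-and-sparsify scheme has been analysed as a model of sensory coding [2]. It is also a tool for similarity search, function approximation, classification and density estimation [6, 7, 14, 15].

Dasgupta and Tosh [7] asked whether its accuracy is governed by the intrinsic dimension $p$ of the data or by the ambient dimension $d$. They proved that $d$ governs when there is a single winner, and left larger $k$ open. In this paper we show that the error is, up to logarithmic factors,
$$\varepsilon_{k,m}:=k^{-1/p}\,(k/m)^{1/(d-1)}.$$
Their negative result thus extends to every $k\le m^{1-\Omega(1)}$. It fails when a fixed fraction of the units is active, as in the fly. In that regime the representation, which is drawn without seeing the data, is as accurate as the best possible $m$ features, up to logarithmic factors.

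Section 2 reviews earlier work. Section 3 derives the rates, and Section 4 concludes. Two approximation lemmas are proved in the appendices.

## 2 Related Work

### 2.1 Expand-and-sparsify representations

Let $\Theta$ be a random matrix with rows $\theta_1,\dots,\theta_m\in\mathbb R^d$. For $x\in S^{d-1}$, the code $z(x)\in\{0,1\}^m$ marks the $k$ largest values of $\theta_j\cdot x$, with ties broken by index. The ratio $k/m$ is the *coding level*, and a function $w\cdot z(x)$ is a *readout*.

For independent rows uniform on the sphere and $k\gtrsim d\log m$, a local averaging readout approximates Lipschitz functions with uniform error $O((k/m)^{1/(d-1)})$ [7]. For $k=1$ and data on a great circle, the error is at least $m^{-1/(d-1)}$ up to a logarithmic factor [7].

The intrinsic rates in [7, 14] require a change of mechanism: each unit gets a threshold fitted to the data, or the rows are drawn from a distribution adapted to the data. Asghari, Ram and Sinha [1] point out that the upper bound of [7] does not shrink at a fixed coding level. They give a further bound for general $k$, and describe these guarantees as weak in the regime used in practice. Xie et al. [17] found, through kernel calculations and simulations, that smooth low-dimensional tasks favour denser codes.

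### 2.2 Random features

Approximation by ridge functions is well studied on balls and spheres [3, 13], including the case of fixed or random inner weights [11]. We use Bach's method of controlling random features through their ridge leverage scores [4].

Two further difficulties arise here. The units are coupled by a common threshold, which depends on $x$ and on all rows. Also, uniform rows produce caps of essentially one radius, and integration over such caps can annihilate spherical harmonics. We handle the first difficulty with a Rademacher–Menshov decomposition, or with a flow argument on curves. For the second, we observe that the traces of these caps on a submanifold have a continuum of radii. This makes an associated operator elliptic, as in the theory of generalized Radon transforms [8].

## 3 Dimension-Adaptive Winner-Take-All Representations

Let $M\subset S^{d-1}$ be a compact $C^\infty$ submanifold without boundary, of dimension $p\ge1$, with normalized volume $\mu$. Define
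$$\mathcal E:=\sup_f\ \inf_{w\in\mathbb R^m}\|f-w\cdot z\|_{L^2(\mu)},$$
where $f:M\to\mathbb R$ ranges over functions that are 1-Lipschitz in Euclidean distance.

Write $\Lambda=\log m$. Positive constants $c,C$ may depend on $M$, $d$ and the fixed parameters of a statement, but not on $k$ or $m$. We take $m$ large, since the theorems are otherwise vacuous.

### 3.1 Concentration bounds

We use the Vapnik–Chervonenkis relative deviation inequality (see [5, Section 5]).

**Lemma 1.** *Draw $n$ points independently from $P$, and let $\#E$ be the number that lie in $E$. Suppose a class of sets cuts out at most $\Gamma$ subsets of any $2n$ points, and let $\ell=\log(8\Gamma/\delta)$. With probability at least $1-\delta$, every $E$ in the class satisfies*
$$|\#E-nP(E)|\le C\big(\sqrt{nP(E)\,\ell}+\ell\big).$$

Apply this to the rows and to Boolean combinations of two half-spaces, with $\delta=1/m$, so that $\ell\le C\Lambda$. Call the resulting event $\mathcal A$.

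Let $\tau(x)$ be the $k$-th largest value of $\theta_j\cdot x$, and define $t$ by $P(\theta\cdot x\ge t)=k/m$. For uniform rows write $t=\cos r$, so that $r\asymp(k/m)^{1/(d-1)}$. For standard Gaussian rows we only consider $k/m$ in a fixed compact subset of $(0,1/2)$, and we set $r=1$.

**Lemma 2.** *Let the rows be uniform with $d\ge3$, or Gaussian, and let $C\Lambda\le k\le m/2$. On $\mathcal A$, for all unit vectors $x,x'$ and $y=k|x-x'|/r$,*
$$|\tau(x)-t|\le Cr^2\sqrt{\Lambda/k},\tag{1}$$
$$\|z(x)-z(x')\|_1\le C(y+\Lambda),\tag{2}$$
$$|\tau(x)-\tau(x')|\le C(r^2/k)\big(\sqrt{y\Lambda}+\Lambda\big).\tag{3}$$

**Proof.** The function $\pi(s)=mP(\theta\cdot x\ge s)$ satisfies $\pi(t)=k$, and $-\pi'(s)\asymp k/r^2$ for $|s-t|\le cr^2$. Put
$$E=\{\theta\cdot x\ge\tau(x)\},\qquad E'=\{\theta\cdot x'\ge\tau(x)\},\qquad E''=\{\theta\cdot x'\ge\tau(x')\}.$$
A hyperplane has probability zero, so it contains at most $C\Lambda$ rows. Hence $\#E$ and $\#E''$ equal $k+O(\Lambda)$. Lemma 1 gives $|\pi(\tau(x))-k|\le C\sqrt{k\Lambda}$, which proves (1).

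Rotating $x$ to $x'$ gives $mP(E\triangle E')\le Cy$. Let $Z,Z'$ be the sets of active rows at $x,x'$, and let $Z^*$ be the set of rows in $E'$. Since $Z^*$ and $Z'$ are nested, $|Z^*\triangle Z'|=\big||Z^*|-k\big|\le|Z^*\triangle Z|$. Therefore $|Z\triangle Z'|\le2\#(E\triangle E')+C\Lambda$, which proves (2).

Finally, $P(E\setminus E')=P(E'\setminus E)$, so $|\#E-\#E'|\le C(\sqrt{y\Lambda}+\Lambda)$. The sets $E'$ and $E''$ are nested, so $\#(E'\triangle E'')$ obeys the same bound. By Lemma 1, so does $|\pi(\tau(x))-\pi(\tau(x'))|$. This proves (3). ∎

### 3.2 Approximation by random caps

The lower bounds rest on a classical width estimate.

**Lemma 3.** *A subspace of $L^2(\mu)$ of dimension at most $N$ is at distance at least $cN^{-1/p}$ from some 1-Lipschitz function.*

**Proof.** Choose $2N$ points $x_i\in M$ at mutual distance at least $2b$, where $b=cN^{-1/p}$. The functions $f_i=(b-|x-x_i|)_+$ are orthogonal, satisfy $\|f_i\|^2\ge cb^{p+2}$, and have 1-Lipschitz signed sums. The squared distances of the unit vectors $f_i/\|f_i\|$ from the subspace add up to at least $N$. With random signs, the expected squared distance of $\sum_i\pm f_i$ is therefore at least $cNb^{p+2}\ge cb^2$. ∎

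For the upper bounds we approximate by caps whose common radius is slightly uncertain. Let $S\supset M$ be a unit sphere of dimension $D>p$, with geodesic distance $\operatorname{dist}$. The constants $a_0,\eta_0,c_0,C_0$ below depend only on $M$ and $S$.

Let $0<a\le a_0$, and let $\eta\le\eta_0$ be a power of two. Let $\omega_1,\dots,\omega_n$ be independent and uniform on $S$, where
$$C_0\Lambda\,a^{-D}\eta^{-p}\le n\le m.\tag{4}$$
Set $\phi_j(x,u)=\mathbf 1[\operatorname{dist}(x,\omega_j)\le a(1+u)]$. Call a measurable function $e:M\to[-1,1]$ *admissible* if
$$|e(x)-e(x')|\le|x-x'|/a+\eta\qquad\text{for all }x,x'\in M.$$
Let $U$ consist of $2^L+1$ equally spaced points from $-\eta$ to $\eta$, where $L=\lceil8\log_2m\rceil$.

**Lemma 4.** *Let $p\ge2$. With probability at least $1-1/m$, every admissible $e$ has weights $w$ with $\|w\|_1\le Cm$ and*
$$\Big\|\max_{u\in U}\Big|e-\sum_jw_j\phi_j(\cdot,u)\Big|\,\Big\|_{L^2(\mu)}\le C\Lambda^{3/2}\eta.$$

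**Lemma 5.** *Let $p=1$. With probability at least $1-1/m$ the following holds. Let $e$ be admissible, and let $u:M\to[-c_0,c_0]$ vary by at most $c_0\eta$ between points at distance at most $a\eta$. Then some $w$ satisfies*
$$\sup_{x\in M}\Big|e(x)-\sum_jw_j\phi_j(x,u(x))\Big|\le C\eta.$$
*This remains true however the cases of equality in the definition of $\phi_j$ are resolved.*

The proofs are in Appendices A and B.

### 3.3 Uniform rows

We can now determine the rate in the model of [7].

**Theorem 6.** *Let $1\le p\le d-2$, and let the rows be independent and uniform on $S^{d-1}$. There is $s_0=s_0(M)>0$ such that, for every $1\le k\le s_0m$, with probability at least $1-C/m$,*
$$\frac{c}{\log m}\,\varepsilon_{k,m}\ \le\ \mathcal E\ \le\ C(\log m)^2\,\varepsilon_{k,m}.$$
*For $p=1$, both bounds also hold in the uniform norm.*

**Proof.** We work on $\mathcal A$.

*Lower bound.* Let $k'=k+\Lambda$ and $r'=C(k'/m)^{1/(d-1)}$. Every cap of radius $r'$ contains at least $k$ rows, so every row active at $x$ is within $r'$ of $x$. The $r'$-neighbourhood of $M$ is covered by $Cr'^{-p}$ caps of radius $2r'$, each containing at most $Ck'$ rows. The readouts therefore span a space of dimension at most $Ck'r'^{-p}$ on $M$. Lemma 3 gives
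$$\mathcal E\ge ck'^{-1/p}r'\ge c\,\varepsilon_{k,m}/\Lambda.$$

*Local averaging.* Extend $f$ to a 1-Lipschitz function on the sphere. Following [7], start with a local average, and consider the residual
$$e_0(x)=f(x)-\frac1k\sum_jf(\theta_j)z_j(x).$$
We have $|e_0|\le r'$. Fix a large constant $C_1$, and then a much larger constant $C_2$. If $k<C_2\Lambda$, then $r'\le C\Lambda\varepsilon_{k,m}$ and we are done.

Assume $k\ge C_2\Lambda$, so that $r'\le Cr$. Every code has exactly $k$ ones. Hence, for $|x-x'|\le r$, (2) gives
$$|e_0(x)-e_0(x')|\le|x-x'|+\frac1k\Big|\sum_j\big(f(\theta_j)-f(x)\big)\big(z_j(x)-z_j(x')\big)\Big|\le C\Big(|x-x'|+\frac{r\Lambda}k\Big).$$
For $|x-x'|>r$, the final bound follows from $|e_0|\le Cr$.

*Correcting the residual.* Take $S=S^{d-1}$, $\omega_j=\theta_j$, $n=m$ and $a=r$. A small $s_0$ ensures $a\le a_0$. Let $\eta$ be the least power of two that is at least $C_1(\Lambda/k)^{1/p}$. Then $\eta\le\eta_0$, and (4) holds because $ma^D\asymp k$.

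The function $e=e_0/(Cr)$ is admissible. Since $r\eta\le C\Lambda^{1/p}\varepsilon_{k,m}$, it suffices to obtain the bound of Lemma 4 or Lemma 5 with the actual code $z$.

Suppose $p=1$, and write $\tau(x)=\cos(a(1+u(x)))$. By (1), $|u|\le C\sqrt{\Lambda/k}\le c_0$. If $|x-x'|\le a\eta$, then (3) gives
$$|u(x)-u(x')|\le C\sqrt{C_1}\,\Lambda/k\le c_0\eta.$$
Up to ties, $z_j(x)=\phi_j(x,u(x))$, so Lemma 5 applies.

Suppose $p\ge2$. Call $x$ *separated* if the values $\theta_j\cdot x$ differ pairwise by at least $m^{-7}$. These differences have bounded densities. By Markov's inequality, with probability $1-C/m$ the non-separated points have $\mu$-measure at most $m^{-4}$. As $\|w\|_1\le Cm$, they contribute at most $C/m\le C\eta$ to the error.

The thresholds $\cos(a(1+u))$, $u\in U$, have spacing at most $Cm^{-8}$ and span $[t-ca^2\eta,\,t+ca^2\eta]$. By (1) and $\eta\ge C_1\sqrt{\Lambda/k}$, one of them lies in the middle half of $[\tau(x)-m^{-7},\tau(x)]$. If $x$ is separated, the corresponding $u$ satisfies $z_j(x)=\phi_j(x,u)$ for all $j$. Lemma 4 completes the proof. ∎

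### 3.4 Gaussian and sparse binary rows

When the rows have a density on a subspace containing $M$, the coding level need not be small. Case (c) below is a circuit of the kind studied in [17]: the stimulus drives $d'$ randomly tuned input neurons, and each unit adds up $q$ of them.

**Theorem 7.** *Fix $0<s_1\le s_2<1/2$, and let $s_1\le k/m\le s_2$. With probability at least $1-C/m$,*
$$c\,m^{-1/p}\le\mathcal E\le C(\log m)^2\,m^{-1/p}$$
*in each of the following cases.*

*(a) The rows are independent standard Gaussian vectors.*

*(b) The rows are independent and uniform on $S^{d-1}$, and $M$ lies in a proper linear subspace, as mean-centred data do.*

*(c) $p\ge2$ and $\Theta=WG/\sqrt q$. Here $G$ is a $d'\times d$ standard Gaussian matrix with $d'\ge m^{2/p}$. Independently, the rows of $W\in\{0,1\}^{m\times d'}$ are independent and uniform among vectors with exactly $q$ ones, for a fixed $q>8pd$. The constants do not depend on $d'$.*

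**Proof.** The lower bound is Lemma 3.

For (a) and (b), let $V$ be the span of $M$ and let $S$ be the unit sphere of $V\oplus\mathbb R^2$. A uniform point of $S$ projects to a uniform point of the unit ball of $V$. Fix a small constant $a\le a_0$ and put $b=t/\cos a$. Then $b\asymp1$, and in case (b) we can ensure $b\le1-c$.

The projection of a row onto $V$ has density at least $c$ on the ball of radius $b$. By rejection sampling, with probability $1-C/m$ we can select $n\ge cm$ rows such that $\theta_j\cdot x=b\,\omega_j\cdot x$ on $M$, where the $\omega_j$ are independent and uniform on $S$.

Constant functions are readouts, since $\sum_jz_j=k$. It therefore suffices to approximate the admissible function $(f-f(x_0))/2$, for a fixed $x_0\in M$. The last step of the proof of Theorem 6 applies to the selected rows, with thresholds $b\cos(a(1+u))$.

For (c), take $V=\mathbb R^d$, let $t$ be the Gaussian quantile, and put $\delta=\sqrt\Lambda\,m^{-1/p}$. Take $\eta\asymp C_1\delta$. The same argument needs three facts, each of which holds with probability $1-C/m$.

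*The threshold is within $C\delta$ of $t$.* Given $G$, the rows are independent with a common law $\nu$. Following Hoeffding [10], write $\nu$ as an average, over permutations of the input neurons, of empirical laws of $\lfloor d'/q\rfloor$ sums over disjoint $q$-sets. Each is the empirical law of independent standard Gaussian vectors.

By convexity, the $\Lambda$-th moment of the half-space discrepancy between $\nu$ and the Gaussian law is at most that of one such empirical law. Lemma 1 and Markov's inequality bound this discrepancy by $C\delta$. Lemma 1 also bounds the discrepancy between the rows and $\nu$ by $C\delta$. Hence $|\tau(x)-t|\le C\delta$ for all $x$.

*Most points are separated.* The rows of $W$ are distinct except with probability $m^2/\binom{d'}q\le C/m$. Given such a $W$, each $(\theta_i-\theta_j)\cdot x$ is Gaussian with variance at least $2/q$, so the earlier estimate applies.

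*The rows can be given a density.* Add independent $N(0,m^{-16}I)$ noise to each row. All rows move by less than $m^{-7}/4$. At a separated point, none crosses the grid threshold chosen earlier, so we may apply Lemma 4 to the perturbed rows.

Take $q$ disjoint blocks of $\lfloor d'/q\rfloor$ inputs. With probability at least $c$, a row of $W$ selects one input from each block. Conditionally on this and on $G$, the corresponding row of $\Theta$ has law $\nu_1*\dots*\nu_q$, where $\nu_i$ is the empirical law of the rows of $G/\sqrt q$ in block $i$. Hoeffding's inequality on a grid of polynomial size gives
$$\big|\hat\nu_i(\zeta)-e^{-|\zeta|^2/(2q)}\big|\le C\delta\qquad(|\zeta|\le m^9).$$
In that range,
$$\Big|\prod_i\hat\nu_i(\zeta)-e^{-|\zeta|^2/2}\Big|\le C\delta e^{-|\zeta|^2/(2q)}+C\delta^q.$$
By Fourier inversion, the density of the perturbed row differs uniformly from the standard Gaussian density by $C\delta+C\delta^qm^{8d}+o(1)=o(1)$. It is therefore at least $c$ on the ball of radius $b$, which is what rejection sampling requires. ∎

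### 3.5 Comparison of rates

For $k=m^\gamma$, the error in Theorem 6 decays with exponent
$$\frac{\gamma}{p}+\frac{1-\gamma}{d-1}.$$
The upper bound of [7] has only the second term. It deteriorates as $k$ grows, whereas the true error improves. On the great circle studied there, Theorems 6 and 7(b) give the rate $k^{-1}(k/m)^{1/(d-1)}$ for all $k\le s_2m$.

The coding level $1/2$ must be excluded. At that level $z(-x)=\mathbf 1-z(x)$ apart from ties, so nonconstant even functions on a symmetric manifold cannot be approximated.

The rates also apply to learning. From $N$ samples with inputs drawn from $\mu$, bounded responses and a 1-Lipschitz regression function, truncated least squares on the code has expected squared error at most $Cm\log N/N+8\mathcal E^2$ [9, Theorem 11.3]. At a fixed coding level, $m\asymp N^{p/(p+2)}$ gives the minimax rate $N^{-2/(p+2)}$ up to logarithmic factors.

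## 4 Conclusion

We determined how the number of winners controls the approximation power of expand-and-sparsify representations. Few winners leave a dependence on the ambient dimension in the exponent, and a fixed fraction of winners removes it.

Our readouts require solving a linear problem, and our constants may be exponential in $d$. We have not determined the uniform-norm rate for $p\ge2$. For uniform rows, the upper bounds cover neither the full sphere nor coding levels above $s_0$ on manifolds that span $\mathbb R^d$.

## Appendix A: Proof of Lemma 4

### A.1 Basic estimates

Dilate $S$ and $M$ by $1/a$, so that the caps have radius $1+u$ and the curvatures are $O(a)$. We use Riemannian volumes, with totals $\mathcal V\asymp a^{-p}$ on $M$ and $\mathcal W\asymp a^{-D}$ on $S$.

On either manifold let $\|F\|_s=\|(1+\Delta)^{s/2}F\|_{L^2}$, where $\Delta\ge0$ is the Laplacian. These are the semiclassical Sobolev norms with parameter $a$. For bounded $s$ they are equivalent, uniformly in $a$, to the Euclidean Sobolev norms in dilated charts.

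*Shells.* For every $\omega\in S$ and $0<b\le1$,
$$\operatorname{vol}\{x\in M:|\operatorname{dist}(x,\omega)-1|\le b\}\le Cb.\tag{5}$$
Indeed, this set lies in a geodesic ball of $M$ of bounded radius around a point $x_0$ nearest to $\omega$. Along a unit-speed geodesic from $x_0$, the squared distance $h(s)$ to $\omega$ satisfies $h'(0)=0$ and $h''=2+O(a)$. Thus $h'(s)\ge s$. Since $p\ge2$, the radial volume element is at most $Cs^{p-1}ds\le Ch'(s)\,ds$. On the shell, $h$ ranges over an interval of length $4b$, which proves (5).

*Cap integrals.* Let $A_ug(x)$ be the integral of $g$ over the cap of radius $1+u$ around $x$. Let $P_\ell^D$ be the Gegenbauer polynomial for $S^D$ with $P^D_\ell(1)=1$, and put $\rho=a(1+u)$.

By the Funk–Hecke formula, $\partial_uA_u$ and $A_u$ act on harmonics of degree $\ell\ge1$ as constant multiples of
$$(\sin\rho/a)^{D-1}P^D_\ell(\cos\rho)\qquad\text{and}\qquad(\sin\rho/a)^DP^{D+2}_{\ell-1}(\cos\rho).$$
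Their multipliers for $\ell=0$ are bounded. We have $|P_\ell^D(\cos\rho)|\le C(1+\ell\rho)^{-(D-1)/2}$ for $\rho\le\pi/2$ [16, Theorem 7.32.2]. Therefore
$$\|A_ug\|_{s+(D+1)/2}+\|\partial_uA_ug\|_{s+(D-1)/2}\le C\|g\|_s.\tag{6}$$

*Traces.* Let $R$ denote restriction to $M$. The trace theorem gives
$$\|Rg\|_s\le Cs^{-1/2}\|g\|_{s+(D-p)/2}\qquad(0<s\le p+1).\tag{7}$$
The dependence on $s$ follows in charts from Cauchy–Schwarz and $\int_{\mathbb R^{D-p}}(1+|v|^2)^{-s-(D-p)/2}dv\le C/s$.

### A.2 Inverting the cap transform

Fix a smooth function $\beta$ that is positive on $(1/4,1/2)$ and zero elsewhere. Let $\chi(\omega)=\beta(\operatorname{dist}(\omega,M))$. Each derivative of $\chi$ is bounded uniformly in $a$. The operator $\mathcal K=RA_0\chi A_0R^*$ on $M$ has kernel
$$\mathcal K(x,x')=\int_{B(x,1)\cap B(x',1)}\chi(\omega)\,d\omega.$$

We use the following facts from the semiclassical calculus on compact manifolds [18, Chapters 9 and 14]. A symbol of order $s$ satisfies $|\partial_x^i\partial_\xi^j\sigma|\le C_{ij}(1+|\xi|)^{s-|j|}$ uniformly in $a$. Its quantization $\operatorname{Op}_a(\sigma)$ maps $H^{s'+s}$ to $H^{s'}$ with uniformly bounded norm. Under composition, symbols multiply, up to $a$ times an operator whose order is at most the sum of their orders.

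**Lemma 8.** *For small $a$, the operator $\mathcal K$ has a right inverse $Q$ with $\|QF\|_s\le C\|F\|_{s+p+1}$ for $-p-1\le s\le0$.*

**Proof.** Work in a fixed chart of the undilated manifold. Write $x'=x+a\zeta$ in coordinates, with $\zeta=\varsigma\vartheta$, $\varsigma\ge0$ and $|\vartheta|=1$. Let $\kappa(x,\zeta,a)=\mathcal K(x,x')$. We first show that $\kappa$ is smooth in $(x,\vartheta,\varsigma,a)$, up to $\varsigma=0$ and $a=0$.

The intersection of the two caps has two halves. One is the part of the cap around $x$ that is closer to $x'$. The other is obtained by exchanging $x$ and $x'$, so it suffices to treat the first.

Parametrize the cap around $x$ by $\omega\propto x+(\tan a)y$, where $y\perp x$ and $|y|\le1$. The first half becomes the Euclidean segment
$$|y|\le1,\qquad y\cdot\mathsf n\ge\mathsf h:=\frac{\tan(\operatorname{dist}(x,x')/2)}{\tan a},$$
where distances are undilated and $\mathsf n$ is the unit tangent at $x$ pointing to $x'$. Both $\mathsf n$ and $\mathsf h$ are smooth in the stated variables.

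The integrand is also smooth. Indeed, $\operatorname{dist}(\omega,M)^2/a^2$ extends smoothly to $a=0$, where it equals the squared length of the component of $y$ normal to $M$. The integral over the segment is therefore smooth while $\mathsf h<1$. For $\mathsf h\ge0.99$ and small $a$ it vanishes, because the segment misses the support of $\chi$. This proves the claim.

The function $\kappa$ has bounded support in $\zeta$, and its value at $\varsigma=0$ is independent of $\vartheta$. It is thus a smooth compactly supported function of $\zeta$ plus a remainder whose derivatives of order $j$ are $O(|\zeta|^{1-j})$. The same holds after multiplying by the volume density, and after differentiating in $x$ or $a$.

A dyadic piece of the remainder at $|\zeta|\asymp b$ has Fourier transform at most $C_Nb^{p+1}(1+b|\xi|)^{-N}$ for every $N$. Each $\xi$-derivative contributes another factor $b$. Summing the pieces shows that the Fourier transform of the kernel in $\zeta$ is a symbol of order $-p-1$, and so is its $a$-derivative. Hence
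$$\mathcal K=\operatorname{Op}_a(\sigma_0)+a\mathcal K_1,$$
where $\mathcal K_1$ has order $-p-1$ and $\sigma_0$ is the symbol at $a=0$.

At $a=0$ the geometry is flat. A unit ball whose centre has normal offset $v$ meets the tangent space in a ball of radius $\sqrt{1-|v|^2}$. Writing $B_v$ for the centred ball of that radius,
$$\sigma_0(x,\xi)=\int_{\mathbb R^{D-p}}\beta(|v|)\,\big|\widehat{\mathbf 1_{B_v}}(\xi)\big|^2\,dv.$$
Since $D>p$, the radii $\rho$ of these balls fill an interval. The transform of such a ball is a constant times $(\rho/|\xi|)^{p/2}J_{p/2}(\rho|\xi|)$. The Bessel function has isolated zeros, so $\sigma_0>0$ everywhere. Its cosine asymptotics, squared and averaged over $\rho$, give $\sigma_0\ge c(1+|\xi|)^{-p-1}$.

Thus $1/\sigma_0$ is a symbol of order $p+1$, and $\mathcal K\operatorname{Op}_a(1/\sigma_0)=I+O(a)$ on $H^s$ for $0\le s\le p+1$. A Neumann series produces $Q$. ∎

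Let $F$ be a combination of eigenfunctions on $M$ with $\sqrt\Delta\le1/\eta$. Put $g=\chi A_0R^*QF$, so that $RA_0g=F$. Lemma 8, the adjoint of (7), and (6) give
$$\|g\|_{s+(p+1)/2}\le C\|F\|_{s+p+1}\qquad(-p-1\le s\le-1).$$
First take $s=-(p+1)/2$. Then take $s=-p+1/\Lambda$ and apply (6) and (7). Since $\eta\ge1/m$, we have $\|F\|_{1+1/\Lambda}\le C\|F\|_1$. The two choices give
$$\|g\|_0\le C\|F\|_{(p+1)/2},\qquad\sup_{|u|\le\eta}\|R\,\partial_uA_ug\|_0\le C\sqrt\Lambda\,\|F\|_1.\tag{8}$$

### A.3 Sampling

Let $\mathcal H$ be the Hilbert space of functions on $M\times U$ with
$$\|H\|_{\mathcal H}^2=\|H(\cdot,0)\|_0^2+\sum_{[u,u']}\|H(\cdot,u')-H(\cdot,u)\|_0^2.$$
The sum is over the intervals obtained from $[-\eta,\eta]$ by $1,\dots,L$ rounds of bisection. Every grid point is reached from $0$ using at most one interval per round. Hence
$$\big\|\max_{u\in U}|H(\cdot,u)|\big\|_0^2\le(L+1)\|H\|_{\mathcal H}^2.\tag{9}$$

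Let $\phi_\omega\in\mathcal H$ be the cap indicator with centre $\omega$. Define $Tg=\int g(\omega)\phi_\omega\,d\omega$, so that $Tg(\cdot,u)=RA_ug$. We regard functions on $M$ as constant in $u$.

For $\psi\in L^2(M)$, let $\Pi_b\psi$ be its spectral projection onto $\sqrt\Delta>1/b$. Take $F=\psi-\Pi_\eta\psi$ and the corresponding $g$. The squared lengths of the dyadic intervals add up to at most $4\eta^2$, so (8) gives
$$\|\psi-Tg\|^2_{\mathcal H}\le\|\Pi_\eta\psi\|_0^2+C\Lambda\eta^2\|F\|_1^2.\tag{10}$$

To evaluate these bounds we use
$$\|F\|_s^2\le C\|\psi\|_0^2+C\sum_{\substack{\eta\le b\le1\\ b\text{ dyadic}}}b^{-2s}\|\Pi_b\psi\|_0^2.$$
We also use the standard Gaussian upper bound on the heat kernel, which gives
$$\|\Pi_b\psi\|_0^2\le C\langle\psi,(1-e^{-b^2\Delta})\psi\rangle\le Cb^{-p}\iint e^{-c|x-x'|^2/b^2}\big(\psi(x)-\psi(x')\big)^2\,dx\,dx'.$$

For admissible $\psi=e$ and $b\ge\eta$, the last expression is at most $C\mathcal Vb^2$. By (8) and (10), there is $g$ with
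$$\|g\|_0^2\le C\mathcal V\eta^{1-p},\qquad\|e-Tg\|_{\mathcal H}^2\le C\mathcal V\Lambda^2\eta^2.\tag{11}$$

For $\psi=\phi_\omega(\cdot,0)$, that expression is at most $Cb$ by (5). Moreover, $\phi_\omega$ is monotone in $u$, so (5) gives $\|\phi_\omega-\psi\|^2_{\mathcal H}\le CL\eta$. For every $\omega$ there is therefore $g$ with
$$\|g\|_0^2\le C\eta^{-p},\qquad\|\phi_\omega-Tg\|^2_{\mathcal H}\le C\Lambda\eta.\tag{12}$$

Set $\Sigma=TT^*$ and $\lambda=\Lambda\eta^{p+1}$. The ridge regression identity is
$$\lambda\langle H,(\Sigma+\lambda)^{-1}H\rangle=\min_g\big\{\lambda\|g\|_0^2+\|H-Tg\|_{\mathcal H}^2\big\}.\tag{13}$$
By (12), the independent, identically distributed vectors $Y_j=\sqrt{\mathcal W}(\Sigma+\lambda)^{-1/2}\phi_{\omega_j}$ satisfy $\|Y_j\|^2\le B:=C\mathcal W\eta^{-p}$. Also $\|\mathbb E\,Y_1\otimes Y_1\|\le1$.

Under these hypotheses, Oliveira's inequality [12, Lemma 1] gives
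$$P\Big(\Big\|\frac1n\sum_jY_j\otimes Y_j-\mathbb E\,Y_1\otimes Y_1\Big\|>\frac12\Big)\le4n^2e^{-cn/B}.$$
The inequality is dimension-free, so it extends to $\mathcal H$ by finite-dimensional projection. By (4), its right side is at most $1/m$. Outside this event,
$$\frac{\mathcal W}n\sum_j\phi_{\omega_j}\otimes\phi_{\omega_j}+\lambda\ \succeq\ \frac12(\Sigma+\lambda).$$

Apply (13) to both operators and use (11). Every admissible $e$ has weights with
$$\frac{\lambda n}{\mathcal W}|w|^2+\Big\|e-\sum_jw_j\phi_{\omega_j}\Big\|_{\mathcal H}^2\le C\mathcal V\Lambda^2\eta^2.$$
The error bound follows from (9) after dividing by $\mathcal V$. Finally, (4) gives
$$\|w\|_1^2\le n|w|^2\le C\mathcal V\mathcal W\Lambda\eta^{1-p}\le Cm^2.\qquad∎$$

## Appendix B: Proof of Lemma 5

Dilate by $1/a$ again and use arclength $y$. Put $c_1=10^{-3}$, $c_0=c_1/3$ and $\eta_0=c_1/4$. Define
$$v_\omega(y)=1-\operatorname{dist}(x(y),\omega)^2,\qquad\bar u=1-(1+u)^2.$$
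A cap is active where $v_\omega\ge\bar u$. We have $|\bar u|\le c_1$, and $\bar u$ varies by at most $c_1\eta$ over length $\eta$. For small $a$, the points of $M$ near $\omega$ lie on one short arc, on which $v_\omega''=-2+O(a)$.

A Lipschitz partition of unity splits $e$ into functions $e_J$ supported on arcs $J$ of length $1/8$, with bounded overlap. Each $e_J$ vanishes at the ends of $J$ and varies by at most $C\eta$ over length $\eta$. It suffices to approximate each $e_J$ within $C\eta$ by caps that meet $J$, since only boundedly many such approximations affect any point.

### B.1 A graph of caps

Let $J'$ be the translate of $J$ by arclength $1$. Divide each of $J,J'$ into $N=1/(8\eta)$ cells of length $\eta$. Form a bipartite multigraph on these cells as follows. A sampled cap joins $i\subset J$ to $i'\subset J'$ if it is inactive and then active at the two ends of $i$, and active and then inactive at the two ends of $i'$.

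Suppose $|v_\omega|\le2c_1$ at one point of $J$ and at one point of $J'$, as holds for every edge. By the estimate on $v_\omega''$, its slope lies in $[1/2,2]$ within distance $1/8$ of the first point, and in $[-2,-1/2]$ within distance $1/8$ of the second. Elsewhere $|v_\omega|>c_1$.

Across each cell, $v_\omega-\bar u$ therefore changes by between $\eta/4$ and $3\eta$, upwards in $J$ and downwards in $J'$. This has two consequences.

- A cap gives at most one edge.
- Outside its two end cells and their neighbours, it is active exactly between those cells, however ties are resolved.

For $y\in J$ and $y'\in J'$, the pair $(v_\omega(y),v_\omega(y'))$ has density $\asymp a^D$ on $[-2c_1,2c_1]^2$. This follows from the coarea formula. Since $D\ge2$, two spheres of radius about $1$, with centres about $1$ apart, meet at an angle bounded away from zero in a sphere of radius $\asymp1$.

Let $y,y'$ be the right endpoints of $i,i'$. A cap joins these cells if
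$$0<(v_\omega-\bar u)(y)<\eta/4\qquad\text{and}\qquad-\eta/4<(v_\omega-\bar u)(y')<0.$$
It does so only if both quantities have absolute value at most $3\eta$. Each possible edge thus has probability $\asymp a^D\eta^2$.

Put $\varrho=na^D\eta$, so that $\varrho\ge C_0\Lambda$. For sets of cells $X$ in $J$ and $Y$ in $J'$, the centres of caps joining them form an intersection of two unions of wedges. Here a wedge is an intersection of two half-spaces, and there are $|X|+|Y|$ wedges in all.

Apply Lemma 1 to these classes, with a union bound over the number of wedges. Simultaneously for all $u,J,X,Y$, the number $E(X,Y)$ of edges satisfies
$$c\varrho\frac{|X||Y|}N-C\Lambda(|X|+|Y|)\le E(X,Y)\le C\varrho\frac{|X||Y|}N+C\Lambda(|X|+|Y|).\tag{14}$$

Every degree is $\asymp\varrho$. For the lower bound at $i\subset J$, count the caps with $0<(v_\omega-\bar u)(y)<\eta/4$ and with $|v_\omega|\le c_1$ at the midpoint of $J'$. All of them are edges at $i$. For the upper bound, count the caps with $|(v_\omega-\bar u)(y)|\le3\eta$. Both events have probability $\asymp a^D\eta$ and are intersections of at most two slabs, so Lemma 1 applies. Cells of $J'$ are treated symmetrically.

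### B.2 Expansion and flows

Consider a vertex set $X\cup Y$ of size $s\le N$, and fix a small constant $c_2$. Take $C_0$ large.

- If $s\le c_2N$, the number of edges leaving the set is at least $c\varrho s-2E(X,Y)\ge c'\varrho s$, by (14).
- If $s>c_2N$, assume by symmetry that $|X|\ge|Y|$. Then $|X|\ge c_2N/2$, and the complement of $Y$ in $J'$ has at least $N/2$ cells. The lower bound in (14) again gives at least $c'\varrho s$ outgoing edges.

Assign to each cell of $J$ a supply equal to the increment of $e_J$ across it, and assign zero to the cells of $J'$. The supplies sum to zero and have size at most $C\eta$. By the cut bounds and the max-flow min-cut theorem, they can be routed by signed edge weights with $|w_j|\le C\eta/\varrho$.

Replace each cap by the indicator of the half-open arc between the right endpoints of its two end cells. The weighted sum of these indicators is a step function. It equals $e_J$ at the grid points of $J$ and vanishes outside $J$, so it is within $C\eta$ of $e_J$.

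At any point, the true activity differs from these indicators only for edges incident to at most three cells. There are at most $C\varrho$ such edges, so they add at most $C\eta$ to the error. ∎
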